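# An Entanglement Threshold for Fast Quantum Process Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum channel can be learned to Choi infidelity $\varepsilon$ from a number of uses proportional to $1/\varepsilon$. Existing guarantees of this kind for channels of Choi rank $r$ need either a lower bound on the Choi spectrum or an ancilla as large as the input. We determine exactly how large an ancilla this fast rate requires. With a $k$-dimensional ancilla, it is attainable for all channels of Choi rank at most $r$, in all dimensions, if and only if $r<k(k+3)/2$ or $(k,r)=(1,2)$. Thus $\frac12\log_2r+O(1)$ ancilla qubits are necessary and sufficient. Beyond the threshold, the exponent of $1/\varepsilon$ climbs through the values $1+\frac1k,\dots,\frac43,\frac32,2$ at ranks given by Turán numbers. We prove that this staircase is exact for $(k+1)$-dimensional systems with $k\ge2$. An ancilla of threshold size also suffices to lift any state tomography algorithm, giving $\widetilde O(r^2d_{\mathsf A}d_{\mathsf B}/\varepsilon)$ uses plus a term independent of the output dimension. For unrestricted channels in dimension $d$, removing a single ancilla qubit raises the cost from $\widetilde O(d^6/\varepsilon)$ to $\Theta(d^6/\varepsilon^2)$, the cost of having no ancilla.

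## 1 Introduction

Quantum process tomography (QPT) produces a classical description of an unknown channel, commonly graded by the fidelity between the true and estimated Choi states. Converting a trace-distance guarantee gives infidelity $\varepsilon$ from order $1/\varepsilon^2$ channel uses. The best possible order is $1/\varepsilon$, which we call the *fast rate*.

Afham, Sen and Tomamichel [AST26] showed that fidelity guarantees for quantum state tomography (QST) lift to QPT, and they obtained the fast rate in two ways.

- Local Pauli measurements of the Choi state need $\widetilde O(r\lambda_r^{-1}(d_{\mathsf A}d_{\mathsf B})^{1.6}/\varepsilon)$ uses when $\varepsilon\le r\lambda_r/3$. Here $r$ is the Choi rank and $\lambda_r$ is the least nonzero Choi eigenvalue. This experiment can be run without an ancilla, but its guarantee is not uniform over channels.
- An adaptive protocol needs $\widetilde O(r^2d_{\mathsf A}d_{\mathsf B}/\varepsilon)$ uses whatever the spectrum. It measures the output jointly with an ancilla of dimension $d_{\mathsf A}$.

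We ask how much of that ancilla is needed to remove the dependence on $\lambda_r$.

**A qubit example.** Consider the Pauli channels whose weights on $(I,X,Y,Z)$ are proportional to $(t,\frac12,\frac12,0)$ and to $(0,\frac12,\frac12,t)$. Their Choi infidelity is of order $t$, and Bell measurements distinguish them after $O(1/t)$ uses. On every unentangled input, their outputs have infidelity $O(t^2)$. The two strong Kraus operators hide the weak one, and entanglement exposes it by providing an outcome that the strong operators never trigger.

**The threshold.** We determine how many Kraus operators it takes to hide one from a $k$-dimensional ancilla. For $k\ge2$, the fast rate first fails at Choi rank $k(k+3)/2$ (Theorem 1). It then degrades through a sequence of fractional exponents (Theorem 2 and Table 1). In particular, for $r\ge3$ the dependence on $\lambda_r$ in the first protocol of [AST26] cannot be removed by a better estimator or by adaptive Pauli settings.

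| Ancilla dimension $k$ | Exponent $1$ | Fractional exponents | Exponent $2$ |
|---|---|---|---|
| 1 (no ancilla) | $r\le2$ | none | $r\ge3$ |
| 2 (one qubit) | $r\le4$ | $\frac32$ at $r=5$ | $r\ge6$ |
| 3 | $r\le8$ | $\frac43$ at $r=9$; $\frac32$ at $r=10$ | $r\ge11$ |
| 4 (two qubits) | $r\le13$ | $\frac54$ at $r=14$; $\frac43$ at $r=15$; $\frac32$ at $r=16,17$ | $r\ge18$ |

*Table 1. The optimal exponent of $1/\varepsilon$ for Choi rank at most $r$, in the worst case over input and output dimensions. Upper and lower bounds match in every entry.*

Two further results concern the dimensions. Theorem 6 shows that an ancilla of threshold size retains the sample complexity of the second protocol of [AST26] when the output dimension is large compared with the rank. Theorem 9 shows that, without a rank promise, an ancilla of half the input dimension gives no advantage beyond a constant factor.

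**Related Works.** Adaptivity is known to improve the infidelity rate of QST [M+13, CHLLS23]. Struchalin et al. [SKSK18] linked this improvement to measurement vectors nearly orthogonal to the state, and looked for product vectors with that property. Adaptive QPT without an ancilla was studied experimentally in [P+17]. Xiao et al. [X+25] obtained the fast rate with inputs of full Schmidt rank.

In diamond distance, an ancilla does not help single-copy tomography of unrestricted channels [Ouf23, BGM26]. Chen and Oufkir [CO26] determined the rank dependence in that distance up to a logarithm, using a full ancilla. Ancillas do improve the dimension dependence of Pauli eigenvalue estimation [CZSJ22]. For optimal one-shot discrimination, an ancilla linear in the number of Kraus operators suffices [Wat08]; see also [PW17]. None of these works determines how the infidelity exponent depends on the ancilla.

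**Novelty relative to known rank bounds.** Several ingredients are classical. We use the rank reduction of Barvinok and Pataki [Bar95, Pat98], and Gerstenhaber's bounds on nilpotent matrix spaces [Ger58, Ger62] in the combinatorial form of [BC93]. Without its norm bound, Lemma 4(2) is due to Meshulam [Mes89]. Related thresholds occur in the reflexivity theory of operator spaces [Azo86, LP01]. The main new step is Proposition 5: a test that separates two rank-$r$ channels keeps doing so under any change that respects just $r+1$ linear equations. We combine it with uniform and approximate versions of the rank bounds, an adaptive estimator, and matching hard instances.

**Organization.** Section 2 fixes the model. Section 3 states the main theorems and gives the protocols. Section 4 gives the lower bounds. The longer proofs are in the appendices.

## 2 Notation and preliminaries

Let $\mathsf M$ be the space of $d_{\mathsf B}\times d_{\mathsf A}$ complex matrices, with $\langle X,Y\rangle=\operatorname{Tr}X^\dagger Y$ and Schatten norms $\|\cdot\|_p$. We write $M_n$ for the $n\times n$ matrices and $\Pi_S$ for the orthogonal projector onto a subspace $S$.

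We identify a completely positive map with Kraus operators $K_i\in\mathsf M$ with its Choi operator $J=\sum_i|K_i\rangle\langle K_i|$. The map is an *operation* if $\sum_iK_i^\dagger K_i\le I$, and a *channel* if equality holds. The Choi state of a channel is $J/d_{\mathsf A}$.

The fidelity is $\mathrm F(P,Q)=\|\sqrt P\sqrt Q\|_1$. The Bures distance is given by $\operatorname{dist}(P,Q)^2=\operatorname{Tr}(P+Q)-2\mathrm F(P,Q)$. The Choi infidelity of two channels is therefore $\operatorname{dist}(J,J')^2/(2d_{\mathsf A})$.

The *amplitude* of $X\in\mathsf M$ is the seminorm
$$a_J(X):=\sqrt{\langle X,JX\rangle}=\Big(\sum_i|\langle K_i,X\rangle|^2\Big)^{1/2}.$$
We use two standard facts [Wat18, Ch. 3].

- **(F1)** (Uhlmann) $\operatorname{dist}(J,J')^2$ is the minimum of $\sum_i\|K_i-K_i'\|_2^2$ over Kraus lists. For ranks at most $r$, lists of length $r$ suffice, and two such lists for the same map differ by an $r\times r$ unitary. In particular, $|a_J(X)-a_{J'}(X)|\le\|X\|_2\operatorname{dist}(J,J')$.
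- **(F2)** (Fuchs–Caves) Some orthonormal basis $(X_i)$ of $\operatorname{supp}J+\operatorname{supp}J'$ satisfies $\sum_i(a_J(X_i)-a_{J'}(X_i))^2=\operatorname{dist}(J,J')^2$.

**Protocols.** In each use, a *$k$-protocol* prepares a state on $\mathbb C^k\otimes\mathsf A$, sends $\mathsf A$ through the channel, and measures $\mathbb C^k\otimes\mathsf B$. The state and the measurement may depend on all earlier outcomes. Classical computation is free.

Let $N_k(\varepsilon)$ be the least number of uses with which a $k$-protocol outputs a channel within Choi infidelity $\varepsilon$, with probability at least $2/3$, for every channel of Choi rank at most $r$. We assume $d_{\mathsf A}\le rd_{\mathsf B}$, so that such channels exist.

In lower bounds we may take inputs to be pure and measurement operators to have rank one. An input $\sum_i|i\rangle\otimes v_i$ and an outcome vector $\sum_i|i\rangle\otimes u_{o,i}$ define $X_o=\sum_iu_{o,i}v_i^\dagger$, and
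$$\Pr[o]=a_J(X_o)^2,\qquad \operatorname{rank}X_o\le k,\qquad \sum_o\|X_o\|_2^2=d_{\mathsf B}.\tag{1}$$
For continuous outcomes, sums become integrals throughout.

**Tests.** Conversely, let $X=\sum_{i\le k}s_iu_iv_i^\dagger$ be a singular value decomposition with $\sum_is_i=1$. Prepare $\sum_i\sqrt{s_i}|i\rangle\otimes v_i$ and project the output onto $\sum_i\sqrt{s_i}|i\rangle\otimes u_i$. This accepts with probability $a_J(X)^2$. By also rejecting at random, we obtain such a *test* for every element of
$$\mathcal X_k:=\{X\in\mathsf M:\operatorname{rank}X\le k,\ \|X\|_1\le1\}.$$
It follows that $a_J(X)\le\|X\|_1$ for every operation. We compare two operations through these tests by
$$\operatorname{gap}_k(J,J'):=\max_{X\in\mathcal X_k}|a_J(X)-a_{J'}(X)|.$$

## 3 The fast rate from a small ancilla

In the next two theorems $\varepsilon\to0$. The implied constants may depend on $r$, $k$ and the dimensions, but not on the channel.

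> **Theorem 1 (Entanglement threshold).** Let $r,k\ge1$. Then $N_k(\varepsilon)=O(1/\varepsilon)$ for all input and output dimensions if and only if
> $$r<\frac{k(k+3)}2\qquad\text{or}\qquad(k,r)=(1,2).$$

Put $n:=k+1$. Let $e(n,j)$ be the Turán number, the largest number of edges in a $j$-partite graph on $n$ vertices. For $2\le j\le n$, define $r_j:=n^2-e(n,j)-1$. Then
$$\frac{k(k+3)}2=r_n<r_{n-1}<\dots<r_2=\Big\lceil\frac{3n^2}4\Big\rceil-1.$$
Set $\gamma(r,k):=1$ if $r<r_n$. Otherwise set $\gamma(r,k):=j/(j-1)$, where $j\ge2$ is least with $r\ge r_j$.

> **Theorem 2 (Exponents beyond the threshold).**
> 1. If $k\ge2$ and $k+1=d_{\mathsf A}\le d_{\mathsf B}$, then $N_k(\varepsilon)=\Theta(\varepsilon^{-\gamma(r,k)})$.
> 2. If $r\ge2$ and $k<d_{\mathsf A}\le d_{\mathsf B}$, then $N_k(\varepsilon)=\Omega(\varepsilon^{-\gamma(r-1,k)})$. If also $r\ge\frac34(k+1)^2$, then $N_k(\varepsilon)=\Theta(\varepsilon^{-2})$.
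> 3. If $k\le5$ or $r<(k+1)(k+4)/2$, then $N_k(\varepsilon)=O(\varepsilon^{-\gamma(r,k)})$ in all dimensions.

The upper bounds have two steps. We first learn the channel in $\operatorname{gap}_k$, and then convert that guarantee to Bures distance. The proofs are completed in Section 4.1.

### 3.1 Learning every amplitude

The probabilities $a_J(X)^2$ are linear in $J$, so a basis of tests determines all of them. To control amplitudes, however, small probabilities must be known more accurately than large ones. We therefore weight the tests by the current estimate and choose a new basis in each round. The basis is a barycentric spanner in the sense of [AK04].

> **Algorithm 1 (Adaptive amplitude learning).**
>
> *Input:* a set $\mathcal J$ of operations containing the unknown $J$, and $\zeta,\delta\in(0,1)$.
>
> Put $D=(d_{\mathsf A}d_{\mathsf B})^2$ and $T=\lceil\log_2(1/\zeta)\rceil$, and pick any $\hat J\in\mathcal J$. For $\ell=1,\dots,T$, set $z=2^{1-\ell}$ and $\xi=z/(60D)$, and do the following.
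> 1. Let $w(X)=a_{\hat J}(X)+z$. Regard $\phi(X)=|X\rangle\langle X|/w(X)$ as a vector in $\mathbb R^D$. Choose $X_1,\dots,X_D\in\mathcal X_k$ maximizing $|\det(\phi(X_1),\dots,\phi(X_D))|$.
> 2. Run each test $X_i$ a total of $\lceil\xi^{-2}\ln(2^{T-\ell+2}D/\delta)\rceil$ times. Let $\hat a_i$ be the square root of its acceptance frequency.
> 3. Replace $\hat J$ by any $J'\in\mathcal J$ with $|a_{J'}(X_i)-\hat a_i|\le\xi$ for all $i$, if one exists.
>
> *Output:* $\hat J$.

> **Proposition 3.** Algorithm 1 makes $O(D^3\log(2D/\delta)/\zeta^2)$ uses. With probability at least $1-\delta$, its output satisfies $\operatorname{gap}_k(J,\hat J)\le\zeta$.

*Proof.* A frequency $\hat p$ from $h$ Bernoulli trials satisfies $\Pr[|\sqrt{\hat p}-\sqrt p|>\xi]\le2e^{-h\xi^2}$. This follows from the Chernoff bound, since relative entropy dominates squared Hellinger distance. So, with probability at least $1-\delta$, every $\hat a_i$ in every round is within $\xi$ of $a_J(X_i)$. On this event $J$ is always feasible in step 3.

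Initially $\operatorname{gap}_k(J,\hat J)\le1$. Suppose that the gap is at most $z$ at the start of a round, so that $a_J\le w\le a_J+2z$ on $\mathcal X_k$. At each $X_i$ we have $|a_J-a_{J'}|\le2\xi$ and $a_J+a_{J'}\le3w$. Hence $|\operatorname{Tr}[(J-J')\phi(X_i)]|\le6\xi$.

Rank-one tests already span the Hermitian operators on $\mathsf M$, so the maximal determinant is nonzero. By Cramer's rule, every $\phi(X)$ is a combination of the $\phi(X_i)$ with coefficients in $[-1,1]$. Therefore, on all of $\mathcal X_k$,
$$|a_J^2-a_{J'}^2|\le6D\xi\,w\le\tfrac z{10}(a_J+2z).$$
If $|a_J-a_{J'}|>z/2$ at some $X$, then $a_J+a_{J'}\ge\max(a_J,z/2)\ge(a_J+2z)/5$ there. Multiplying these inequalities contradicts the display. So the round ends with gap at most $z/2$. Summing the geometrically growing costs of the rounds gives the number of uses. ∎

### 3.2 From amplitudes to fidelity

The conversion rests on finding low-rank solutions of linear equations with controlled norm.

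> **Lemma 4 (Low-rank solutions).** Let $S\subseteq\mathsf M$ be a subspace of dimension at most $s$, let $\|X_0\|_1\le1$, and put $n=k+1$. There is a constant $C_k\ge1$, depending only on $k$, for which the following hold.
> 1. If $n^2>2s$, then $X_0+S^\perp$ contains a matrix of rank at most $k$ and trace norm at most $1$.
> 2. If $s<\binom{n+1}2$, the same holds with trace norm at most $C_k$.
> 3. Suppose that $s<n^2-e(n,j)$ for some $2\le j\le n$, and that $d_{\mathsf A}\le n$ or $s<\binom{n+2}2$. For every $M\ge1$, there are $X_1\in X_0+S^\perp$ and $X$ of rank at most $k$ with $\|X\|_1\le C_kM$ and $\|X-X_1\|_1\le C_kM^{-j}$.

The proof is in Appendix A. It matters that $C_k$ does not depend on $S$ or $X_0$, since this is what makes our rates uniform over channels.

> **Proposition 5 (Conversion).** Let $J,J'$ be operations of rank at most $r$, and put $\Delta=\operatorname{dist}(J,J')/\sqrt{2rd_{\mathsf A}}$.
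> 1. If $(k+1)^2>2r+2$, then $\operatorname{gap}_k(J,J')\ge\Delta$.
> 2. If $r<k(k+3)/2$, then $\operatorname{gap}_k(J,J')\ge\Delta/C_k$.
> 3. Suppose that $r<r_j$, and that $d_{\mathsf A}\le k+1$ or $r<(k+1)(k+4)/2$. Then $\operatorname{gap}_k(J,J')\ge c_k\Delta^{1+1/j}$ for a constant $c_k>0$.
> 4. In all cases, $\operatorname{gap}_1(J,J')\ge\Delta^2/8$.

*Proof.* Assume $\Delta>0$. The basis in (F2) has at most $2r$ elements, each of trace norm at most $\sqrt{d_{\mathsf A}}$. After exchanging $J$ and $J'$ if necessary, there is therefore an $X_0$ with
$$\|X_0\|_1\le1,\qquad a_{J'}(X_0)-a_J(X_0)\ge\Delta.$$
In particular $\Delta\le1$. Put $L=J'X_0/a_{J'}(X_0)$. By Cauchy–Schwarz, $a_{J'}(X)\ge|\langle L,X\rangle|$ for all $X$, with equality at $X_0$. Let
$$S=\operatorname{supp}J+\mathbb CL,\qquad\dim S\le r+1.$$
Both $a_J$ and $\langle L,\cdot\rangle$ are constant on $X_0+S^\perp$. Hence
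$$a_{J'}(X)-a_J(X)\ge\Delta\qquad\text{for all }X\in X_0+S^\perp.\tag{2}$$
Parts 1 and 2 now follow from Lemma 4 with $s=r+1$.

For part 3, apply Lemma 4(3) with $M=(4C_k/\Delta)^{1/j}$. Amplitudes are 1-Lipschitz in trace norm, so (2) gives $a_{J'}(X)-a_J(X)\ge\Delta/2$. The matrix $X/(C_kM)$ lies in $\mathcal X_k$ and gives the claimed bound.

For part 4, let $H=J-J'$ and $g=\operatorname{gap}_1(J,J')$. For unit vectors $u,v$ we have $|\langle uv^{\mathsf T},H\,uv^{\mathsf T}\rangle|\le2g$. The norm of a matrix is at most twice its numerical radius. Applying this in $u$ and then in $v$ gives $|\langle u'v'^{\mathsf T},H\,uv^{\mathsf T}\rangle|\le8g$ for all unit vectors. The singular value decomposition then yields
$$|\langle X,HX\rangle|\le8g\|X\|_1^2.\tag{3}$$
At $X_0$ the left side is at least $\Delta^2$. ∎

The exceptional pair $(k,r)=(1,2)$ is the only case in which trace preservation improves the threshold. Lemma 10 in Appendix B gives the linear conversion for it.

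### 3.3 Lifting QST algorithms with a small ancilla

Applied to the whole channel, Algorithm 1 has a poor dependence on the dimensions. We avoid this by using it only on subproblems of size $\operatorname{poly}(r)$. The rest of the work is done by an arbitrary QST algorithm, run on the outputs of unentangled inputs.

> **Theorem 6 (Lifting at the threshold).** Suppose that a single-copy QST algorithm learns $d$-dimensional states of rank at most $r$ to infidelity $\varepsilon$, with failure probability $\delta$, from $N_{\rm QST}(d,\varepsilon,\delta)$ copies. For a universal $c>0$ and all $\varepsilon\in(0,1)$,
> $$N_k(\varepsilon)\le d_{\mathsf A}N_{\rm QST}(d_{\mathsf B},c\varepsilon,c/d_{\mathsf A})+\operatorname{poly}(r)\,d_{\mathsf A}\log(2d_{\mathsf A})\cdot\begin{cases}1/\varepsilon&\text{if }(k+1)^2>2r+2,\\ C_k'/\varepsilon&\text{in the other fast cases of Theorem 1},\\ 1/\varepsilon^2&\text{for every }k.\end{cases}$$
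> The polynomial is universal, and $C_k'$ depends only on $k$. Moreover, $N_k(\varepsilon)=\widetilde O(r^2d_{\mathsf A}d_{\mathsf B}/\varepsilon)$ in all dimensions once $k\ge r/c$.

The proof is in Appendix C. By [CHLLS23, Theorem 6.1], we may take
$$N_{\rm QST}(d,\varepsilon,\delta)=O\big(r^2(d+\log(1/\delta))\log^2(2r/\varepsilon)/\varepsilon\big).\tag{4}$$
The first term is then $\widetilde O(r^2d_{\mathsf A}d_{\mathsf B}/\varepsilon)$, the bound that [AST26] obtains with a $d_{\mathsf A}$-dimensional ancilla.

The constant $C_k'$ is not explicit, but one more ancilla dimension removes it: if $(k,r)$ is a fast case of Theorem 1, then $(k+2)^2>2r+2$. The third case shows that, at low rank, the slow term does not grow with the output dimension.

## 4 Lower bounds

### 4.1 Channels that hide a Kraus operator

> **Lemma 7 (Two-point bound).** Let $J_\pm$ be channels of rank at most $r$ with $\operatorname{dist}(J_+,J_-)^2>8d_{\mathsf A}\varepsilon$. Then $N_k(\varepsilon)\ge\big(9kd_{\mathsf B}\operatorname{gap}_k(J_+,J_-)^2\big)^{-1}$.

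*Proof.* Put $h=\frac12kd_{\mathsf B}\operatorname{gap}_k(J_+,J_-)^2$. By (1) and $\|X_o\|_1^2\le k\|X_o\|_2^2$, the two outcome distributions of any single use have fidelity at least $1-h$. By induction over the uses, the distributions of an adaptive transcript of length $N$ have fidelity at least $1-Nh$.

No channel is within infidelity $\varepsilon$ of both $J_+$ and $J_-$. A successful protocol therefore separates the transcript distributions by total variation at least $1/3$. Their fidelity is then at most $\sqrt{8/9}\le1-1/18$, so $Nh\ge1/18$. ∎

> **Proposition 8 (Hard pairs).** Let $n=k+1\le d_{\mathsf A}\le d_{\mathsf B}$ and $2\le j\le n$. For every $t\in(0,1]$ there are channels $J_\pm$ of rank at most $r_j+1$ with
> $$\operatorname{dist}(J_+,J_-)^2\ge ct,\qquad\operatorname{gap}_k(J_+,J_-)^2\le Ct^{j/(j-1)},$$
> where $c,C>0$ do not depend on $t$. If $d_{\mathsf A}=n\ge3$, their rank can be taken to be at most $r_j$.

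*Proof.* *Construction.* Regard $M_n$ as the top left corner of $\mathsf M$. Split $\{1,\dots,n\}$ into $j$ consecutive groups whose sizes differ by at most one, with a smallest group first. Let $P$ project onto the first group and put $P'=I_n-P$.

Let $\mathcal Z$ be the space of strictly block upper triangular matrices, which has dimension $e(n,j)$. Let $S$ be the orthogonal complement of $\mathcal Z+\mathbb CP+\mathbb CP'$ in $M_n$, so that $\dim S=r_j-1$. Take as Kraus operators an orthonormal basis of $S$, together with
$$L_\pm=\sqrt t\Big(\frac P{\operatorname{Tr}P}\pm\frac{P'}{\operatorname{Tr}P'}\Big),\qquad K_0=|1\rangle\langle n|+\sum_{n<i\le d_{\mathsf A}}|i\rangle\langle i|.$$
Omit $K_0$ when $d_{\mathsf A}=n\ge3$.

The sum $R$ of $K^\dagger K$ over this list is the same for both signs. It is invertible even at $t=0$, because the operators have no common null vector. Indeed, $S$ contains all strictly block lower triangular matrices, which forces a common null vector to vanish on the first $j-1$ groups. For $n\ge3$, the space $S$ also contains a traceless diagonal matrix supported on and invertible on the range of $P'$. The operator $K_0$ handles any remaining coordinates.

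Thus $R$ and $R^{-1}$ are bounded uniformly in $t$. The partial normalization $K\mapsto KR^{-1/2}$ gives channels $J_\pm$ of the stated rank.

For $X\in\mathsf M$, put $Y=XR^{-1/2}$ and write the top left corner of $Y$ as
$$Y_0=\alpha P+\beta P'+Z+E,\qquad Z\in\mathcal Z,\ E\in S.$$
Then, with the first term absent if $K_0$ is omitted,
$$a_\pm(X)^2=|\langle K_0,Y\rangle|^2+\|E\|_2^2+t|\alpha\pm\beta|^2.\tag{5}$$

*Separation.* For $Y=I_n$, the two amplitudes are $2\sqrt t$ and $0$. By (F1), $\operatorname{dist}(J_+,J_-)^2\ge ct$.

*Tests of rank at most $k$.* By homogeneity we may assume $\|Y\|_2\le1$, so that $|\alpha|,|\beta|,\|Z\|_\infty\le1$. We may also assume $\alpha\beta\ne0$, since otherwise the amplitudes agree. As $ZP=0$ and $Z^j=0$,
$$(\alpha P+\beta P'+Z)^{-1}=(\alpha^{-1}P+\beta^{-1}P')\sum_{i=0}^{j-1}(-Z/\beta)^i.$$
Since $P'Z^{j-1}=0$, this inverse has norm at most $2j/(|\alpha||\beta|^{j-1})$. The matrix $Y_0$ is singular because $\operatorname{rank}X<n$. It follows that $\|E\|_2\ge|\alpha||\beta|^{j-1}/(2j)$. Now (5) gives
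$$(a_+-a_-)^2\le\frac{(a_+^2-a_-^2)^2}{a_+^2+a_-^2}\le\frac{8t^2|\alpha\beta|^2}{\|E\|_2^2+t|\alpha|^2}\le\frac{32j^2t^2|\beta|^2}{|\beta|^{2j-2}+t}\le32j^2t^{j/(j-1)}.$$
The last step uses $x^{j-1}+t\ge x\,t^{(j-2)/(j-1)}$ for $x\ge0$. ∎

*Proof of Theorems 1 and 2.* For the upper bounds, run Algorithm 1 over the channels of rank at most $r$. To reach infidelity $\varepsilon$, it suffices to take $\zeta^2$ proportional to:

- $\varepsilon$ when $r<r_n$, by Proposition 5(2), and when $(k,r)=(1,2)$, by Lemma 10;
- $\varepsilon^{j/(j-1)}$ when $j\ge3$ and $r_j\le r<r_{j-1}$, by Proposition 5(3) with $j-1$ in place of $j$, provided $d_{\mathsf A}\le k+1$ or $r<(k+1)(k+4)/2$;
- $\varepsilon^2$ in every case, by Proposition 5(4).

For $k\le5$ we have $r_2\le(k+1)(k+4)/2$, so the proviso in the second case always holds. Proposition 3 now gives all the upper bounds.

For the lower bounds, combine Lemma 7 with Proposition 8, taking $t$ to be a large constant times $\varepsilon$. Where the claimed exponent is $1$, use instead two isometric channels at Bures distance of order $\sqrt\varepsilon$, together with $\operatorname{gap}_k\le\operatorname{dist}$. This proves Theorem 2. Its first part gives the necessity in Theorem 1 for $k\ge2$, and its second part gives it for $k=1$. ∎

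### 4.2 One missing ancilla qubit

At low rank, Theorem 6 shows that the slow term dominates only at high accuracy. Without a rank promise, it carries the full dimension factor.

> **Theorem 9 (Unrestricted channels).** Let $d_{\mathsf A}=d_{\mathsf B}=d$ and $r=d^2$. For all $1\le k\le d/2$ and $\varepsilon\le\varepsilon_0$,
> $$N_k(\varepsilon)=\Theta(d^6/\varepsilon^2),$$
> where $\varepsilon_0>0$ and the implied constants are universal.

In contrast, $N_d(\varepsilon)=\widetilde O(d^6/\varepsilon)$ by [AST26]. The upper bound in Theorem 9 is the non-adaptive ancilla-free protocol of [BGM26], which reaches diamond error $\varepsilon$ from $O(d^6/\varepsilon^2)$ uses. Diamond error bounds Choi infidelity from above. The lower bound is proved in Appendix D.

## 5 Conclusion

The ancilla needed for the fast rate is set by the Choi rank: its dimension is $\sqrt{2r}+O(1)$, and Theorem 1 gives the exact value.

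Three questions remain. First, for $k\ge6$ and $d_{\mathsf A}>k+1$, we have not determined the exponent in the range $(k+1)(k+4)/2\le r<r_2$. Second, in a fixed input dimension above $k+1$, our bounds locate the threshold only to within one unit of rank when $k\ge2$. Third, we have counted channel uses only. Algorithm 1 contains non-convex searches and the polynomial in Theorem 6 is not optimized, so a practical protocol at the threshold is still needed.

## Appendix A: Proof of Lemma 4

**Nilpotent spaces.** We use the following bound [Ger62, BC93]: *if every element of a subspace $\mathcal Z\subseteq M_n$ satisfies $Z^j=0$, then $\dim\mathcal Z\le e(n,j)$.*

Here is a short proof. Conjugate $\mathcal Z$ by $\operatorname{diag}(\tau^2,\tau^4,\dots,\tau^{2^n})$ and let $\tau\to0$ in the Grassmannian. The limit has the same dimension, still satisfies $Z^j=0$, and is invariant under these conjugations. The weights $2^a-2^b$ with $a\ne b$ are distinct and nonzero. So the limit is spanned by diagonal matrices and off-diagonal matrix units, and nilpotency excludes the diagonal matrices.

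The sum of these matrix units is the adjacency matrix of a digraph with no walk of $j$ edges. Label each vertex by the length of the longest walk starting there. There are at most $j$ labels, and each edge strictly lowers the label. The digraph therefore has at most $e(n,j)$ edges.

By compactness of the Grassmannian, there is consequently $c>0$, depending only on $n$, such that
$$\dim\mathcal Z>e(n,j)\ \Longrightarrow\ \text{some }Z\in\mathcal Z\text{ has }\|Z\|_\infty=1\text{ and }\|Z^j\|_\infty\ge c.\tag{6}$$

**Moving within the solution set.** Let $X=U\Sigma V^\dagger\in X_0+S^\perp$ have rank $m$, where $\Sigma$ is positive definite of size $m$. Put $P=U\Sigma^{1/2}$ and $Q=V\Sigma^{1/2}$, and define
$$\mathcal Z=\{Z\in M_m:PZQ^\dagger\in S^\perp\}.$$
This space is cut out by at most $s$ complex equations. For $Z\in\mathcal Z$, the matrix $P(I+Z)Q^\dagger$ lies in $X_0+S^\perp$. Hölder's inequality gives, for every $Y\in M_m$,
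$$\|PYQ^\dagger\|_1\le\|Y\|_\infty\|X\|_1.\tag{7}$$

**Part 1.** If $m^2>2s$, then $\mathcal Z$ contains a nonzero Hermitian $Z$. Choose its sign so that $\operatorname{Tr}\Sigma Z\le0$. It then has a negative eigenvalue, and we scale it so that its least eigenvalue is $-1$. The matrix $P(I+Z)Q^\dagger$ has rank less than $m$ and trace norm $\operatorname{Tr}\Sigma(I+Z)\le\|X\|_1$. Starting at $X_0$, repeat this until $m^2\le2s$. Then $m\le k$.

**Part 2.** Since $2s<(n+1)^2$, part 1 gives a solution of rank at most $n$ and trace norm at most $1$. If its rank is $n$, then $\dim\mathcal Z\ge n^2-s>\binom n2=e(n,n)$. Take $Z$ from (6) with $j=n$.

The matrices satisfying the conclusion of (6) with $j=n$ form a compact set with no nilpotent element. So $Z$ has an eigenvalue $z$ with $|z|\ge c'$, where $c'>0$ depends only on $n$. The matrix $P(I-Z/z)Q^\dagger$ has rank at most $k$. By (7), its trace norm is at most $1+1/c'$.

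**Part 3.** There is a solution of rank at most $n$ and bounded trace norm. This is immediate if $d_{\mathsf A}\le n$, and otherwise follows from part 2 with $k+1$ in place of $k$. We may assume that its rank is $n$. Then $\dim\mathcal Z>e(n,j)$, and we take $Z$ from (6).

If $Z$ has an eigenvalue $z$ with $|z|\ge1/M$, take $X=X_1=P(I-Z/z)Q^\dagger$. Otherwise, Cauchy's formula gives
$$Z^j=\frac1{2\pi i}\oint_{|z|=1/M}z^{j-1}(I-Z/z)^{-1}\,dz.$$
So $\|(I-Z/z)^{-1}\|_\infty\ge cM^j$ at some point $z$ of the circle. Hence $I-Z/z+E$ is singular for some $E$ with $\|E\|_\infty\le M^{-j}/c$. Take
$$X_1=P(I-Z/z)Q^\dagger,\qquad X=X_1+PEQ^\dagger.$$
Both norm bounds follow from (7), after enlarging $C_k$. ∎

## Appendix B: Rank two without an ancilla

> **Lemma 10.** Let $J,J'$ be operations of rank at most $2$, and suppose that the Kraus operators of $J$ satisfy $\sum_iK_i^\dagger K_i\ge I/2$. Then $\operatorname{dist}(J,J')\le C\operatorname{gap}_1(J,J')$, where $C$ depends only on the dimensions.

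*Proof.* If $d_{\mathsf A}=1$, every matrix has rank at most one and (F2) suffices. So let $d_{\mathsf A}\ge2$, and put $g=\operatorname{gap}_1(J,J')$. Bures distances between operations are bounded, so we may assume that $g$ is small. By (3), $\|J-J'\|_2=O(g)$. Write
$$J=|K\rangle\langle K|+|L\rangle\langle L|,\qquad K\perp L,\quad\|K\|_2\ge\|L\|_2.$$

Suppose first that $\|L\|_2\ge1/4$. By Weyl's inequality, the nonzero eigenvalues of both operators are at least $1/32$. The square root is Lipschitz on $\{0\}\cup[1/32,\infty)$, so $\operatorname{dist}(J,J')\le\|\sqrt J-\sqrt{J'}\|_2=O(g)$. This is the quadratic conversion argument of [AST26].

Now suppose that $\|L\|_2<1/4$. Then $\frac7{16}I\le K^\dagger K\le I$. We claim that every Hermitian $H$ on $K^\perp$ satisfies
$$\|H\|_2\le C\max\{|\langle X,HX\rangle|:X\in\mathcal X_1,\ X\perp K\}.\tag{8}$$
The substitution $X\mapsto X(K^\dagger K)^{1/2}$ is uniformly well conditioned and preserves rank. Together with an output unitary, it reduces (8) to the case where $K$ is the standard embedding. For this one $K$, equivalence of norms leaves us to show that $H=0$ whenever the right side vanishes.

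The condition $uv^{\mathsf T}\perp K$ reads $\sum_{i\le d_{\mathsf A}}u_iv_i=0$. This polynomial is irreducible, so the smooth points of its zero set form a connected complex manifold that is dense in that set. On pairs of such points, $\langle u'v'^{\mathsf T},H\,uv^{\mathsf T}\rangle$ is antiholomorphic in the first point and holomorphic in the second. It vanishes on the diagonal, hence everywhere. These matrices $uv^{\mathsf T}$ span $K^\perp$, because a bilinear form vanishing on the zero set is a multiple of its defining polynomial. So $H=0$, which proves (8).

The top eigenvalue of $J$ exceeds the others by at least $3/8$. Standard eigenvector perturbation therefore gives $J'=|K'\rangle\langle K'|+|L'\rangle\langle L'|$ with $K'\perp L'$ and $\|K-K'\|_2=O(g)$. Replace $K'$ by $K$, and replace $L'$ by its projection onto $K^\perp$. By (F1), this moves $J'$ by $O(g)$ in Bures distance, and hence in $\operatorname{gap}_1$.

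Applying (8) to $H=|L\rangle\langle L|-|L'\rangle\langle L'|$ now gives $\|H\|_2=O(g)(\|L\|_2+\|L'\|_2)$. Choose the phase of $L'$ so that $\langle L,L'\rangle\ge0$. Then
$$\|H\|_2^2\ge\tfrac12\|L+L'\|_2^2\|L-L'\|_2^2\ge\tfrac14(\|L\|_2+\|L'\|_2)^2\|L-L'\|_2^2.$$
Thus $\|L-L'\|_2=O(g)$, and (F1) finishes the proof. ∎

## Appendix C: Proof of Theorem 6

We learn the channel on overlapping input subspaces and then align the estimates. Learning column by column and repairing relative phases is used for unitaries in [HKOT23]. Here each phase becomes a unitary on the environment.

Let $V:\mathsf A\to\mathsf B\otimes\mathbb C^r$ be a Stinespring isometry of the channel $\Phi$. Let $m=C_0r$ for a large universal integer $C_0$. Draw a Haar-random orthonormal basis of $\mathsf A$.

If $d_{\mathsf A}\ge2m$, split this basis into blocks $\mathsf A_0,\dots,\mathsf A_L$, with dimensions $m_i\in[m,2m)$ and projectors $\Pi_i$. The *windows* are the spaces $\mathsf A_0\oplus\mathsf A_i$ for $1\le i\le L$. If $d_{\mathsf A}<2m$, the only window is $\mathsf A$.

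### C.1 Learning each window

For every window $\mathsf A'$, we obtain a completely positive map of rank at most $r$ within squared Bures distance $O(c\varepsilon\dim\mathsf A')$ of the restriction of $\Phi$ to $\mathsf A'$.

For each basis vector $v$, run the QST algorithm on $\Phi(vv^\dagger)$ with parameters $c\varepsilon$ and $c/d_{\mathsf A}$. This needs no ancilla and accounts for the first term of the theorem.

Replace each estimate by a nearest positive operator of rank at most $r$ in Bures distance, and let $T_v$ be its support. The replacement at most doubles the distance to the true state. So $\Phi(vv^\dagger)$ has weight at most $8c\varepsilon$ outside $T_v$.

For a window $\mathsf A'$, let $\mathsf B'$ be the span of its spaces $T_v$, so that $\dim\mathsf B'\le4mr$. Project the output onto $\mathsf B'$. This gives an operation $\Theta$ from $\mathsf A'$ to $\mathsf B'$ of rank at most $r$. By (F1), its squared distance from the restriction of $\Phi$ is at most $8c\varepsilon\dim\mathsf A'$.

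Every test on $\Theta$ is a test on $\Phi$. We can therefore run Algorithm 1 on $\Theta$, over operations of rank at most $r$, with $\delta=c/d_{\mathsf A}$ and $D=\operatorname{poly}(r)$. By parts 1, 2 and 4 of Proposition 5, it suffices in the three cases to take
$$\zeta=\sqrt{c\varepsilon/r},\qquad\zeta=\sqrt{c\varepsilon/r}\,/C_k,\qquad\zeta=c\varepsilon/r.$$
For $(k,r)=(1,2)$ we use Lemma 10. The dimensions of $\Theta$ are then universally bounded, and its Kraus operators satisfy $\sum K^\dagger K\ge(1-32cm)I\ge I/2$ for small $c$. There are at most $d_{\mathsf A}$ windows, so Proposition 3 gives the second term of the theorem.

If $k\ge4m$, we can instead prepare the Choi state of each window, apply (4), and reduce the estimate to rank $r$ as above. This takes at most $\lceil d_{\mathsf A}/m\rceil$ runs in dimension at most $\min(d_{\mathsf A},4m)d_{\mathsf B}$. The total cost is $\widetilde O(r^2d_{\mathsf A}d_{\mathsf B}/\varepsilon)$, as in the last sentence of the theorem.

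### C.2 The common block represents the environment

Assume $d_{\mathsf A}\ge2m$. Define
$$\Gamma=\frac{\operatorname{Tr}_{\mathsf B}[VV^\dagger]}{d_{\mathsf A}},\qquad\Gamma_i=\frac{\operatorname{Tr}_{\mathsf B}[V\Pi_iV^\dagger]}{m_i},\qquad G_i=\Gamma^{-1/2}\Gamma_i\Gamma^{-1/2},$$
with $G_i$ acting on $\operatorname{supp}\Gamma$.

For a fixed unit vector $x$, the quantity $\langle x,G_ix\rangle$ is a fixed convex combination of variables $(d_{\mathsf A}/m_i)\langle v,\Pi_iv\rangle$, with $v$ a fixed unit vector. Each of these is a rescaled beta variable. By beta–gamma independence, it is distributed as a conditional expectation of the mean of $m_i$ standard exponentials. Jensen's inequality therefore bounds the moment generating function of $\langle x,G_ix\rangle$ by that of this mean.

A Chernoff bound and a $\frac14$-net give, for a universal $c_1>0$,
$$\Pr\big[\|G_i-I\|_\infty>2u\big]\le2\cdot81^re^{-c_1m\min(u,u^2)}.$$
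For large $C_0$, this implies $\mathbb E\|G_i\|_\infty\le2$ and $\Pr[G_0\ge I/2]\ge0.99$. By Markov's inequality, with probability at least $0.98$,
$$\Gamma_0\ge\Gamma/2,\qquad\sum_{i=1}^L\|G_i\|_\infty\le200L.\tag{9}$$

### C.3 Alignment and normalization

By (F1), the window estimates have Stinespring operators $\hat V_i$ satisfying
$$\|\hat V_i-U_iV(\Pi_0+\Pi_i)\|_2\le\theta,\qquad\theta^2=O(cm\varepsilon),$$
where the $U_i$ are unknown unitaries on $\mathbb C^r$. Replacing $V$ by $U_1V$ preserves (9), so we may assume $U_1=I$.

Choose a unitary $W_i$ on $\mathbb C^r$ minimizing $\|(W_i\hat V_i-\hat V_1)\Pi_0\|_2$. The candidate $U_i^\dagger$ shows that the minimum is at most $2\theta$. Thus $E_i=W_iU_i-I$ satisfies $\|E_iV\Pi_0\|_2\le4\theta$. Using $\Gamma_i\le2\|G_i\|_\infty\Gamma_0$ and $m_i\le2m_0$, we get
$$\|E_iV\Pi_i\|_2^2=m_i\operatorname{Tr}[E_i^\dagger E_i\Gamma_i]\le4\|G_i\|_\infty\|E_iV\Pi_0\|_2^2\le64\|G_i\|_\infty\theta^2.$$
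Set $\hat V=\hat V_1\Pi_0+\sum_{i\ge1}W_i\hat V_i\Pi_i$. By (9) and $Lm\le d_{\mathsf A}$,
$$\|\hat V-V\|_2^2\le\theta^2+\sum_{i=1}^L\big(2+128\|G_i\|_\infty\big)\theta^2=O(cd_{\mathsf A}\varepsilon).$$
When there is a single window, its estimate already satisfies this bound.

Finally, replace $\hat V$ by a nearest isometry, which is its polar factor, extended if necessary. This is the fidelity projection of [AST26], and it at most doubles the distance to $V$. The resulting channel has rank at most $r$ and Choi infidelity $O(c\varepsilon)$. For small $c$, this is at most $\varepsilon$, and the total failure probability is at most $2c+0.02<1/3$. ∎

## Appendix D: Proof of the lower bound in Theorem 9

We hide a high-dimensional family of weight $O(\varepsilon)$ behind a background that triggers every test of rank at most $d/2$. We then bound the trace of the Fisher information, following the method of [GM00], which is also used in [CO26]. Bounded $d$ is covered by Theorem 2(2), so assume that $d$ is large.

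**The background.** The norm $\|Y\|_1/\sqrt d$ on $M_d$ is at most $\|Y\|_2$. By the quarter-circle law, its mean on the unit sphere tends to $8/(3\pi)>0.84$.

We use the Dvoretzky–Milman theorem [AS17, Ch. 7]. If a norm on $\mathbb C^q$ is dominated by the Euclidean norm and has spherical mean $\mu$, then it is at least $(1-\eta)\mu\|\cdot\|_2$ on some complex subspace of dimension at least $\lfloor c(\eta)\mu^2q\rfloor$. This gives $W\subseteq M_d$ of dimension $w=\Omega(d^2)$ on which $\|Y\|_1\ge0.8\sqrt d\,\|Y\|_2$.

Put $S=W^\perp$. If $\|Y\|_2=1$ and $\operatorname{rank}Y\le d/2$, then
$$0.8(1-\|\Pi_SY\|_2)\le\|\Pi_WY\|_1/\sqrt d\le1/\sqrt2+\|\Pi_SY\|_2.$$
Consequently,
$$\|\Pi_SY\|_2^2\ge\|Y\|_2^2/400\qquad\text{whenever }\operatorname{rank}Y\le d/2.\tag{10}$$

**The family.** Let $\mathcal L$ be the real space of Hermitian operators on $W$ whose partial trace over $\mathsf B$ vanishes. Its dimension is $p\ge w^2-d^2\ge w^2/2$. Let $\mathcal K=\{\theta\in\mathcal L:\|\theta\|_\infty\le1\}$. For $0<t\le1$ and $\theta\in\mathcal K$, put
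$$H_\theta=\Pi_S+t(\Pi_W+\theta)\ge0.$$
The operator $R=\sum K^\dagger K$ of this completely positive map does not depend on $\theta$. For a unit vector $v$, we have $\langle v,Rv\rangle=\sum_ba_{H_0}(|b\rangle v^\dagger)^2$. By (10), it follows that $\frac d{400}I\le R\le dI$. Let $J_\theta$ be the channel obtained by $K\mapsto KR^{-1/2}$.

The map $K\mapsto\Pi_W(KR^{1/2})$ has norm at most $\sqrt d$. It sends Kraus lists of $J_\theta$ to Kraus lists of $t(\Pi_W+\theta)$. Also, positive operators of norm at most $2$ satisfy $\|A-A'\|_2^2\le8\operatorname{dist}(A,A')^2$. So (F1) gives
$$\|\theta-\theta'\|_2^2\le\frac{8d}t\operatorname{dist}(J_\theta,J_{\theta'})^2.$$
Round the output of a protocol to a nearest member $J_{\hat\theta}$ of the family. On success, $\operatorname{dist}(J_\theta,J_{\hat\theta})^2\le8d\varepsilon$, and hence
$$\|\theta-\hat\theta\|_2^2\le64d^2\varepsilon/t.\tag{11}$$

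**Success implies correlation.** Let $G$ be a standard Gaussian vector in $\mathcal L$. It is an orthogonal projection of a Gaussian Hermitian matrix, so Jensen's inequality gives $\mathbb E\|G\|_\infty=O(\sqrt w)$. Choose $\lambda=\Theta(w^{-1/2})$ such that $\lambda G\in\mathcal K$ with probability at least $0.99$. Let $\theta$ be the Euclidean projection of $\lambda G$ onto $\mathcal K$.

Take $t=C\varepsilon$ for a large universal $C$, and choose $\varepsilon_0$ so that $t\le1$. Since $wd^2=O(p)$, (11) shows that $\hat G=\hat\theta/\lambda$ is within $0.01\sqrt p$ of $G$ with probability at least $0.65$.

Let $\hat u$ be a unit vector in the direction of $\hat G$. On that event, $\langle\hat u,G\rangle\ge\|G\|_2-0.02\sqrt p$. In every case, $\langle\hat u,G\rangle\ge-\|G\|_2$. As $\mathbb E\big|\|G\|_2-\sqrt p\big|\le\sqrt2$, we obtain
$$\mathbb E\langle\hat u,G\rangle\ge0.28\sqrt p-\sqrt2\ge\sqrt p/4.\tag{12}$$

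**Each use gives little information.** Condition on the private randomness and the past outcomes. With $X_o$ as in (1), put $Y_o=X_oR^{-1/2}$, so that $\sum_o\|Y_o\|_2^2\le400$.

By (10), the probability $p_o=\langle Y_o,H_\theta Y_o\rangle$ is at least $\|Y_o\|_2^2/400$. Projection onto a convex set is 1-Lipschitz, so $p_o$ is $t\lambda\|Y_o\|_2^2$-Lipschitz in $G$. Hence, for almost every $G$,
$$\sum_o\frac{\|\nabla_Gp_o\|^2}{p_o}\le400^2t^2\lambda^2.$$

Let $P_G$ be the likelihood of the whole transcript. The scores of successive uses are martingale differences, so $\mathbb E\|\nabla_G\log P_G\|^2\le400^2Nt^2\lambda^2$. Gaussian integration by parts and Cauchy–Schwarz give
$$\mathbb E\langle\hat u,G\rangle=\mathbb E\langle\hat u,\nabla_G\log P_G\rangle\le400\,t\lambda\sqrt N.$$
Comparing with (12) yields $N=\Omega(p/(t\lambda)^2)=\Omega(w^3/\varepsilon^2)=\Omega(d^6/\varepsilon^2)$. ∎
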